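# Low-Order Irrelevance Relations and Treewidth in Quasi-Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*The irrelevance relations of a Quasi-Bayesian network are chosen by the decision maker, and inferences can be vacuous when too few are stated. This paper asks how many variables must be considered together, in a single assessment, before a posterior probability is determined. The answer is exactly $w+1$, where $w$ is the treewidth of the part of the moral graph that is requisite for the query. Polynomially many d-separations of that order fix the posterior, and they bound its imprecision when the local models are imprecise. If no assessment reaches that order, there are precise, strictly positive local models whose posterior bounds are arbitrarily close to 0 and 1, even when every d-separation of lower order is enforced as stochastic independence.*

## 1 INTRODUCTION

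A *Quasi-Bayesian network*, now usually called a credal network, attaches convex sets of distributions to the nodes of a directed acyclic graph. In Cozman's formulation [8], the graph does not impose any independence by itself. The decision maker supplies a list of irrelevance relations, and the *natural extension* collects the joint distributions that the list allows. Cozman examines two extremes. With an empty list, the posterior bounds in his five-node example are 0 and 1. With all nondescendants irrelevant to each node given its parents, the bounds are narrow, but a single relation may then involve every variable in the network.

A relation among three variables can be examined and defended, while a relation among three hundred is usually taken on trust. It is therefore natural to ask how large the relations behind an inference must be. This paper defines the *order* of a network as the size of its largest assessment (Section 3), and finds the smallest order at which a query is determined.

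The main contribution is a threshold that holds for every graph, query variable and set of observed variables. At order $w+1$, where $w$ is the treewidth of the query, an explicit list of relations recovers the Bayesian network posterior (Section 4). Below that order, inferences can be almost vacuous (Section 5). Treewidth is familiar as a measure of the cost of computing a posterior. The threshold shows that it also measures what must be assumed to justify the posterior. The usual relations between a node and its nondescendants can be very far from this optimum (Section 6).

## 2 BACKGROUND MATERIAL

### 2.1 GRAPHICAL MODELS

Throughout, $G$ is a directed acyclic graph on a set $V$ of $n\ge2$ variables, each with finitely many values. The parents of $Y$ are $\mathrm{pa}(Y)$, and its *family* is $\mathrm{fa}(Y)=\mathrm{pa}(Y)\cup\{Y\}$. A topological ordering $<$ is fixed, and $S^{<Y}$ denotes the members of a set $S$ that precede $Y$. Conditional probability *tables* $\theta_Y$ define the Bayesian network

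$$\theta(V)=\prod_{Y\in V}\theta_Y(Y|\mathrm{pa}(Y)).$$

A set of nodes is *ancestral* if it contains the parents of its members. Its *moral graph* is obtained by turning the family of each member into a clique. Suppose disjoint sets $A,B,C$ lie in an ancestral set, and $C$ separates $A$ from $B$ in its moral graph. Then $C$ d-separates $A$ from $B$ [11]. Every d-separation is a conditional independence of $\theta$ [14].

A *tree decomposition* of an undirected graph $\Gamma$ is a tree $T$ with a *bag* $B_t$ of vertices at each node $t$. Every vertex and every edge must lie in some bag, and the bags that contain a given vertex must form a subtree. The *width* is the largest bag size minus one, and the *treewidth* of $\Gamma$ is the smallest possible width. Every clique lies in some bag. There is always a decomposition of smallest width with no more bags than vertices. Two further results are used for a graph $\Gamma$ of treewidth $w$ with at most $n$ vertices.

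**Havens** Seymour and Thomas [15] prove that one can choose, for each set $B$ of at most $w$ vertices, a connected component $\beta(B)$ of $\Gamma-B$, so that any two chosen components intersect or are joined by an edge. In particular,

$$B\subseteq B',\ |B'|\le w\quad\Longrightarrow\quad\beta(B')\subseteq\beta(B).\qquad(1)$$

**Shallow decompositions** Bodlaender [3] proves that $\Gamma$ has a tree decomposition of width at most $3w+2$ and depth $O(\log n)$.

Small treewidth makes Bayesian network inference efficient [12]. Under complexity-theoretic assumptions, it is also necessary for efficient inference [7, 10]. Those results concern running time, and they take all independence relations of the network for granted.

### 2.2 QUASI-BAYESIAN THEORY

**Credal sets** A credal set $K$ is a nonempty closed convex set of distributions. The conditional credal set $K(A|c)$ is the closed convex hull of the distributions $p(A|c)$ with $p\in K$ and $p(c)>0$. Conditions on $K(A|c)$ are imposed only when such a $p$ exists.

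**Irrelevance** Following Walley [18], $B$ is *irrelevant* to $A$ given $C$ if $K(A|b,c)=K(A|c)$ for all values $b,c$. Independence is irrelevance in both directions. When $K$ has a single member, both notions reduce to stochastic independence. Call an irrelevance relation *graphical* if $C$ d-separates $A$ from $B$ in $G$.

**Extensions** A network consists of $G$, a local credal set for each node $Y$ and each value $\pi$ of its parents, and a list $\mathcal J$ of irrelevance relations. An *extension* is a joint credal set $K$ that satisfies $\mathcal J$, and for which each $K(Y|\pi)$ is contained in the corresponding local set. The natural extension is the largest extension. Only its posterior bounds are needed here. They are denoted by $\underline p(F|e)$ and $\overline p(F|e)$, and are the infimum and supremum of $p(F|e)$ over all members $p$ of all extensions with $p(e)>0$. The *type-1 extension* is the convex hull of the Bayesian networks with tables in the local sets.

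All lists in this paper are graphical. As Cozman observes [8], such a list can never be inconsistent, because any Bayesian network with tables in the local sets satisfies it.

Work on natural extensions has mostly treated the list as given. De Bock [9] develops the theory of the full list of nondescendant relations, and de Campos and Cozman [5] use multilinear programs to handle stated judgements. Closer to the present question, Andersen and Hooker [1] show that in many networks the stochastic independence constraints needed for a query have a compact representation. A matching lower bound on the relations that an inference requires does not seem to have been given.

## 3 THE ORDER OF A NETWORK

Fix a query variable $Q$ and a set $E$ of observed variables, with $Q\notin E$. Let $V_0$ be the smallest ancestral set that contains $Q$ and $E$. Delete $E$ from the moral graph of $V_0$, and let $\Gamma$ be the connected component that contains $Q$. The vertices of $\Gamma$ form the set $U$ of *requisite* variables. The treewidth $w$ of $\Gamma$ is the *treewidth of the query*. Without evidence, $\Gamma$ is simply the moral graph of $Q$ and its ancestors.

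Let $R$ be the set of nodes in $V_0$ whose families meet $U$. These definitions give three facts:

- $U\subseteq R$.
- For $Y\in R$, the family $\mathrm{fa}(Y)$ lies in $U\cup E$, and $\mathrm{fa}(Y)\cap U$ is a clique of $\Gamma$.
- Every edge of $\Gamma$ lies in the family of some node in $R$.

**Definition 1** *The order of an irrelevance relation is the number of requisite variables that it mentions. The order of the local model of a node $Y\in R$ is $|\mathrm{fa}(Y)\cap U|$. The order of the network is the largest of these numbers.*

**Definition 2** *A list $\mathcal J$ determines the query if $\underline p(F|e)=\overline p(F|e)$ whenever the local sets are single, strictly positive distributions. This must hold for all finite state spaces, all values $e$ of $E$, and all events $F$ defined by $Q$.*

The common value is then the Bayesian network posterior $\theta(F|e)$, because $\{\theta\}$ is an extension.

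**Theorem 1** *For every $G$, $Q$ and $E$, the smallest order of a network whose list is graphical and determines the query is $w+1$.*

The theorem follows from Theorem 2 with $\varepsilon=0$ and Theorem 3 with $\eta<1/2$. Variables outside $U$ do not count towards the order. This convention strengthens the lower bound, since relations may mention such variables freely. The upper bound mentions no variable outside $U$ other than the evidence.

## 4 RELATIONS THAT DETERMINE A QUERY

### 4.1 RELATIONS FROM A TREE DECOMPOSITION

Take a tree decomposition $T$ of $\Gamma$, rooted at a bag that contains $Q$. For each $Y\in R$, choose a node of $T$ whose bag contains $\mathrm{fa}(Y)\cap U$, and call it the *home* of $Y$. Let $R_t$ contain the variables whose home is $t$ or a descendant of $t$. Let $S_t$ be the intersection of $B_t$ with the bag of its parent, with $S_t=\emptyset$ at the root. Define

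$$I_t=B_t\setminus S_t,\qquad Z_t=S_t\cup E,\qquad D_t=I_t\cup Z_t=B_t\cup E.$$

The list $\mathcal J(T)$ has one relation for each $t$ and each $Y\in D_t$. Exactly one of the following cases applies.

- **(R1)** If $t$ is the home of $Y$, then $D_t^{<Y}\setminus\mathrm{pa}(Y)$ is irrelevant to $Y$ given $\mathrm{pa}(Y)$.
- **(R2)** If $Y\in R_c$ for a child $c$ of $t$, then $D_t^{<Y}\setminus Z_c$ is irrelevant to $Y$ given $Z_c^{<Y}$.
- **(R3)** If $Y\notin R_t$, then $Y$ is irrelevant to $I_t^{<Y}$ given $Z_t^{<Y}$.

Relations with an empty side are trivial and can be dropped. All of these relations are graphical (Lemma 1 in Appendix A.1).

**Theorem 2** *Let $T$ have $h$ levels and bags of size at most $b$, and let the graphical list $\mathcal J$ contain $\mathcal J(T)$. Suppose that the local set for each $Y$ and $\pi$ contains a strictly positive distribution $\theta_Y(\cdot|\pi)$, and that all its members $r$ satisfy*

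$$\left|\log\frac{r(y)}{\theta_Y(y|\pi)}\right|\le\varepsilon\quad\text{for all }y.$$

*Put $\delta=\big(2(b+|E|)\big)^h\varepsilon$. Then, for every $e$ and every event $F$ defined by $Q$,*

$$\exp(-\delta)\,\theta(F|e)\le\underline p(F|e)\le\overline p(F|e)\le\exp(\delta)\,\theta(F|e).$$

*(Proof in Appendix A.2.)*

With $\varepsilon=0$ and an optimal decomposition, the query is determined by at most $|U|(w+1+|E|)$ relations, in a network of order at most $w+1$.

For precise tables, the theorem is close in spirit to junction tree propagation [12], and to the use of conditional independence constraints on junction tree clusters by Parmentier et al. [13]. The difference is that the members of an extension need not factorize. The proof must therefore pass bounds on conditional credal sets from one bag to the next.

### 4.2 IMPRECISE LOCAL MODELS

The factor that multiplies $\varepsilon$ is exponential in the depth of $T$. Take a shallow decomposition and move its root to a bag containing $Q$, which at most doubles the depth. Theorem 2 then gives:

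**Corollary 1** *There is an absolute constant $c$ such that every query has a graphical list of order at most $3w+3$ for which the bounds of Theorem 2 hold with $\delta=n^{c\log(w+|E|+2)}\,\varepsilon$.*

Thus, when treewidth and the number of observations are bounded, relations of bounded order amplify local imprecision by at most a polynomial factor.

The list $\mathcal J(T)$ also isolates the assumptions behind type-1 inferences.

**Corollary 2** *Suppose the local sets contain only strictly positive distributions. Consider all joint distributions that satisfy the local constraints and satisfy $\mathcal J(T)$ as stochastic independence relations. Their bounds on $p(F|e)$ equal those of the type-1 extension.*

To see this, take such a $p$ with $p(e)>0$. Use its conditionals $p(Y|\pi)$ as tables, choosing any member of the local set when $p(\pi)=0$. Then $\{p\}$ is an extension of the resulting precise network $\theta$, so $p(F|e)=\theta(F|e)$ by Theorem 2. Conversely, every Bayesian network with tables in the local sets is such a $p$.

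## 5 RELATIONS THAT LEAVE A QUERY VACUOUS

One might expect the bounds to narrow gradually as the order approaches $w+1$. In the worst case they do not narrow at all.

**Theorem 3** *Suppose that $\mathcal J$ is graphical and that the network has order at most $w$. For every $\eta>0$ there are finite state spaces, strictly positive tables, a value $e$ of $E$, and an event $F$ defined by $Q$, such that*

$$\underline p(F|e)\le\eta,\qquad\overline p(F|e)\ge1-\eta.$$

*Both inequalities are witnessed by strictly positive distributions that reproduce the tables and satisfy every relation in $\mathcal J$ as a stochastic independence. (Proof in Appendix A.3.)*

The list may contain every d-separation of order at most $w$. Replacing irrelevance by Walley's independence, or by stochastic independence in every member of the credal set, does not help. The conclusion also persists when the tables are enlarged to credal sets, because the two witnesses remain admissible.

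The proof builds a distribution that agrees, on any $w$ requisite variables, with a Bayesian network in which one table is wrong. The wrong table always belongs to some other variable, selected by a haven.

The device of a movable parity defect is due to Tseitin [17] and to Cai, Fürer and Immerman [4]. Atserias, Bulatov and Dalmau [2] use the duality of Seymour and Thomas to characterize the power of local consistency algorithms. Carbonnel, Romero and Živný [6] do the same for Sherali–Adams relaxations. In those settings it is enough to exhibit local solutions that have no global counterpart.

An extension, in contrast, must contain genuine joint distributions that obey conditional independence constraints. Here the parity biases are made so weak that the local marginals can be joined into one distribution; Srebro [16] uses weak parity biases in a similar way. Independent repetition then enlarges the resulting small discrepancy.

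## 6 EXAMPLE

Consider a ladder with nodes $A_1,\dots,A_m$ and $B_1,\dots,B_m$, where $m\ge3$, and arcs

$$A_i\to A_{i+1},\qquad A_i\to B_i,\qquad B_{i+1}\to B_i.$$

The query is $B_1$, and there is no evidence.

**Relations for nondescendants** Let all variables be binary, and let each $A_i$ be a fair coin regardless of its parent. Let $B_m=A_m$ and $B_i=A_i\oplus B_{i+1}$, where each of these $m$ equations fails independently with probability $\nu>0$. State every relation of the form "$W$ is irrelevant to $Y$ given $\mathrm{pa}(Y)$", with $W$ a set of nondescendant nonparents of $Y$. Omit only the relation with $Y=A_m$ and $W=\{A_1,\dots,A_{m-2}\}$.

For $c\in\{0,1\}$, draw $(A_1,\dots,A_m)$ uniformly from the strings of parity $c$, and then draw the $B_i$ from their tables. The nondescendants of $A_i$ are just $A_1,\dots,A_{i-1}$, and any $m-1$ of the $A_i$ are independent fair coins. Hence all tables and all stated relations hold. Yet $B_1=c$ with probability at least $1-m\nu$, so

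$$\underline p(B_1=1)\le m\nu,\qquad\overline p(B_1=1)\ge1-m\nu.$$

Relations of this form must therefore reach order $m$, half the size of the network, before they determine the query.

**Relations from a tree decomposition** The ladder has $w=2$. An optimal decomposition is the path of bags

$$\{A_1,B_1,B_2\},\ \{A_1,A_2,B_2\},\ \{A_2,B_2,B_3\},\ \dots,\ \{A_{m-1},A_m,B_m\}.$$

With the first bag as root and as the home of $A_1$, the nontrivial relations in $\mathcal J(T)$ are

$$A_i\text{ is irrelevant to }B_{i+1}\text{ given }A_{i+1},\qquad i=1,\dots,m-1.$$

These $m-1$ relations, each on three variables, determine the query for all positive tables.

**A network with no short relations that suffice** Replace the ladder by an $m\times m$ grid, with arcs pointing right and down, and query the bottom right corner. Every family has at most three members. The moral graph contains the grid, so $w\ge m$. By Theorem 3, all d-separations on at most $m$ variables, taken together, can leave the query almost vacuous.

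## 7 CONCLUSION

This paper has shown that a posterior probability is determined by assessments of order $w+1$, and that it can be almost unconstrained by assessments of any lower order. The economical relations condition on the separators of a tree decomposition, and they can be much smaller than relations that condition on parents. The threshold is the same for irrelevance and for independence, so the stronger notion permits no reduction in order.

Some questions are left open. When a local model already has order $w+1$, Theorem 1 does not say how small the relations themselves can be. The state spaces in Theorem 3 grow as $\eta$ decreases, although a nonzero gap already occurs when each node with $d$ children has at most $2^{d+1}$ values. The threshold for binary variables is not settled here. Finally, it would be useful to know whether the polynomial bound of Corollary 1 can be obtained at order $w+1$.

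## A PROOFS

### A.1 THE RELATIONS ARE GRAPHICAL

**Lemma 1** *Every relation in $\mathcal J(T)$ is graphical. Moreover, $Y\in Z_c$ in case (R2), and $Y\in Z_t$ in case (R3).*

*Proof.* Let $W_t$ contain the vertices that occur in the bag of $t$ or of a descendant of $t$, but not in $S_t$. Then $I_t\subseteq W_t$, and no vertex of $W_t$ occurs in a bag outside the subtree of $t$. By the choice of homes and the definition of $R$,

$$X\in R_t\ \Longrightarrow\ \mathrm{fa}(X)\subseteq W_t\cup Z_t,\qquad(2)$$

$$X\in V_0\setminus R_t\ \Longrightarrow\ \mathrm{fa}(X)\cap W_t=\emptyset.\qquad(3)$$

In case (R2), $Y\in W_c\cup Z_c$ by (2), and $D_t$ is disjoint from $W_c$. Hence $Y\in Z_c$. In case (R3), $Y\notin W_t$ by (3), so $Y\notin I_t$ and $Y\in Z_t$.

Each relation lies in the ancestral set $V_0^{<Y}\cup\{Y\}$. The moral graph of this set is the union of the cliques $\mathrm{fa}(X)$ with $X\in V_0$ and $X\le Y$. Among these cliques, only $\mathrm{fa}(Y)$ contains $Y$. It suffices to check separation in this graph.

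For (R1), the neighbors of $Y$ are exactly its parents.

For (R2), put $L=W_c\cup\{Y\}$. A clique $\mathrm{fa}(X)$ that meets $L$ has $X\in R_c$, either by (3) or because $X=Y$. By (2), it lies in $L\cup Z_c^{<Y}$. Thus $Z_c^{<Y}$ separates $L$ from all remaining vertices, which include $D_t^{<Y}\setminus Z_c$.

For (R3), a clique $\mathrm{fa}(X)$ that meets $W_t$ has $X\in R_t$, and so $X<Y$. By (2), it lies in $W_t\cup Z_t^{<Y}$. Thus $Z_t^{<Y}$ separates $I_t^{<Y}$ from $Y$. ∎

### A.2 THEOREM 2

Fix an extension $K$. For $p\in K$ and a value $c$ of $C$ with $p(c)>0$, consider the ratios $p(a|c)/\theta(a|c)$ as $a$ ranges over the values of $A$. Say that $K(A|C)$ has

- *error* at most $d$ if these ratios always lie between $\exp(-d)$ and $\exp(d)$;
- *spread* at most $s$ if, for each fixed $p$ and $c$, no ratio exceeds $\exp(s)$ times another.

The ratios have mean 1 under $\theta(A|c)$. Hence spread at most $s$ implies error at most $s$, and in particular it implies that the ratios are positive.

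Both conditions are linear inequalities on $p(A|c)$, so they pass to closed convex hulls. This gives a *transfer rule*: if a graphical relation states that $B$ is irrelevant to $A$ given $C$, then $K(A|B,C)$ inherits any bound on the error or spread of $K(A|C)$. Indeed, $K(A|b,c)=K(A|c)$ and $\theta(A|b,c)=\theta(A|c)$.

Put $m=b+|E|$. Let $h_t$ be the number of levels in the subtree of $t$, and put $\delta_t=(2m)^{h_t}\varepsilon$. The following claims are proved by induction from the leaves:

1. For each $Y\in Z_t\cap R_t$, the error of $K(Y|Z_t^{<Y})$ is at most $\delta_t$.
2. The spread of $K(I_t|Z_t)$ is at most $\delta_t$.

Fix $t$ and put $d=\delta_t/(2m)$. Then $d\ge\varepsilon$, and $d\ge\delta_c$ for each child $c$. First observe that

$$K(Y|D_t^{<Y})\text{ has error at most }d\quad\text{for every }Y\in D_t\cap R_t.\qquad(4)$$

If $t$ is the home of $Y$, this follows from the local constraint and the transfer rule for (R1). Otherwise $Y\in R_c$ for a child $c$, and $Y\in Z_c$ by Lemma 1. Then (4) follows from claim 1 for $c$ and the transfer rule for (R2).

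List $D_t$ as $Y_1<\dots<Y_k$, where $k\le m$. Let $I^j$ and $Z^j$ be the members of $I_t$ and $Z_t$ among $Y_1,\dots,Y_j$. A second induction shows that $K(I^j|Z^j)$ has spread at most $2jd$. This is trivial for $j=0$. For $j\ge1$, write $Y=Y_j$.

Suppose $Y\notin R_t$. By Lemma 1, $I^j=I^{j-1}$ and $Z^j=Z^{j-1}\cup\{Y\}$. The transfer rule for (R3) preserves the previous bound.

Suppose $Y\in R_t$. Take $p\in K$ and a value $z$ of $Z^{j-1}$ with $p(z)>0$. For every value $a$ of $I^{j-1}$, the previous bound gives $p(a|z)>0$, and

$$\frac{p(a,y|z)}{\theta(a,y|z)}=\frac{p(a|z)}{\theta(a|z)}\cdot\frac{p(y|a,z)}{\theta(y|a,z)}.$$

By the previous bound and (4), $K(I^{j-1},Y|Z^{j-1})$ has spread at most $2(j-1)d+2d=2jd$. If $Y\in I_t$, this is the required bound.

If $Y\in Z_t$, conditioning on $Y=y$ multiplies the ratios for that $y$ by a common constant, which again gives the required bound. In this case, summing out $a$ averages the ratios. Hence $K(Y|Z_t^{<Y})$ has error at most $2jd\le\delta_t$, which is claim 1.

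Taking $j=k$ proves claim 2. At the root, $Z_t=E$, $Q\in I_t$ and $\delta_t=\delta$. So $K(I_t|E)$ has error at most $\delta$, and the theorem follows by summing over $F$. ∎

### A.3 THEOREM 3

The local model of $Q$ has order at least 1, so $w\ge1$. Fix a haven $\beta$ of $\Gamma$.

**The tables** The value of each variable is a vector of signs in $\{-1,1\}$, which that variable is said to *own*.

- For each arc $X\to Y$ with $X\in U$ and $Y\in V_0$, the node $X$ owns a sign $z_{XY}$. Note that $Y\in R$.
- The node $Q$ owns an additional sign $z_Q$.
- Each node $X\notin U$ owns a single sign $z_X$.

Every node owns at least one sign, because each node of $U$ other than $Q$ has a child in $V_0$. Let $M$ be the total number of signs, and choose $\rho\in(0,1)$ such that

$$2^M\big((1+\rho)^n-1\big)<1.\qquad(5)$$

For $Y\in R$, let $\chi_Y$ be the product of all signs owned by $Y$ and all signs $z_{XY}$ with $X\in\mathrm{pa}(Y)\cap U$. A sign $z_{XY}$ occurs in $\chi_X$ and $\chi_Y$, and in no other such product. Define

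$$\theta_Y(Y|\mathrm{pa}(Y))=\frac{1+\rho\chi_Y}{|\Omega_Y|}\qquad(Y\in R),$$

where $\Omega_Y$ is the set of values of $Y$. Give uniform tables to the nodes outside $R$. These tables are positive, and they are normalized because $\chi_Y$ contains a sign owned by $Y$. Their product is

$$\theta=2^{-M}\prod_{Y\in R}(1+\rho\chi_Y).$$

For $X\in R$, let $\theta^X$ be the Bayesian network on $G$ obtained by changing $\rho$ to $-\rho$ in the table of $X$ alone.

**Lemma 2** *If $C\subseteq U$ is connected in $\Gamma$, then all distributions $\theta^X$ with $X\in C$ have the same marginal on $V\setminus C$.*

*Proof.* Take an arc $X\to Y$ with $X\in U$ and $Y\in R$. Reversing the sign $z_{XY}$ permutes the values of $X$ and turns $\theta^X$ into $\theta^Y$. So these two distributions agree on $V\setminus\{X\}$.

Adjacent vertices $X,X'$ of $\Gamma$ lie in the family of some $Y\in R$, and each is either $Y$ or a parent of $Y$. Hence $\theta^X$ and $\theta^{X'}$ both agree with $\theta^Y$ on $V\setminus\{X,X'\}$. Apply this along paths in $C$. ∎

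**A second joint distribution** For a set $a$ of signs, let $z_a$ be their product, and let $B(a)$ be the set of nodes in $U$ that own a sign in $a$. If $|B(a)|>w$, put $c_a=0$. Otherwise, let $c_a$ be the expectation of $z_a$ under $\theta^X$, for any $X\in\beta(B(a))$. The choice of $X$ does not matter by Lemma 2, since no owner of a sign in $a$ lies in $\beta(B(a))$. Define

$$p=2^{-M}\sum_a c_az_a.$$

Here $c_\emptyset=1$. Each function $2^M\theta^X$ differs from 1 by at most $(1+\rho)^n-1$, and $z_a$ has uniform mean zero for $a\ne\emptyset$. Hence $|c_a|\le(1+\rho)^n-1$ for $a\ne\emptyset$. By (5), $p$ is a strictly positive distribution. The expectation of $z_a$ under $p$ is $c_a$.

For every $B\subseteq U$ with $|B|\le w$ and every $X\in\beta(B)$,

$$p\text{ and }\theta^X\text{ have the same marginal on }B\cup(V\setminus U).\qquad(6)$$

Indeed, suppose the signs in $a$ are owned by these variables. Then $B(a)\subseteq B$, so $X\in\beta(B(a))$ by (1). Thus $z_a$ has expectation $c_a$ under both distributions, and these expectations determine the marginal.

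**The distribution $p$ satisfies all assessments** A relation in $\mathcal J$ mentions a set $B$ of at most $w$ requisite variables. By (6), $p$ agrees on all variables of the relation with a Bayesian network on $G$. The relation is graphical, so it holds in $p$ as a stochastic independence.

For $Y\in R$, apply (6) with $B=\mathrm{fa}(Y)\cap U$. A node $X\in\beta(B)$ is different from $Y$, so $\theta^X$ has the table $\theta_Y$ at $Y$. Therefore $p(Y|\mathrm{pa}(Y))=\theta_Y$.

For $Y\notin R$, the sign $z_Y$ occurs in no $\chi_X$. Hence $c_a=0$ whenever $z_Y\in a$. So $Y$ is uniform and independent of all other variables under $p$, as its table requires.

**The posteriors differ** Let $C=\beta(\{Q\})$ and take $X\in C$. By (6), $p(Q,E)=\theta^X(Q,E)$. Let $R_C$ contain the nodes of $R$ whose families meet $C$. Because $C$ is a component of $\Gamma-Q$, those families lie in $C\cup\{Q\}\cup E$. Signs owned by $C$ occur only in the factors indexed by $R_C$, whose product is

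$$\prod_{Y\in R_C}(1+\rho\chi_Y)=\sum_{L\subseteq R_C}\rho^{|L|}\prod_{Y\in L}\chi_Y.$$

Average this expression over the signs owned by $C$. The term for $L$ survives exactly when every arc from $C$ to $R$ has both or neither of its ends in $L$. These arcs connect $R_C$. Indeed, every node of $R_C$ is in $C$ or is a child of a node in $C$, and any two vertices of $C$ that are adjacent in $\Gamma$ lie in the family of a node of $R_C$.

Only $L=\emptyset$ and $L=R_C$ therefore survive, and the average is $1+\gamma\chi$, where

$$\gamma=\rho^{|R_C|},\qquad\chi=\prod_{Y\in R_C}\chi_Y.$$

The product $\chi$ is a function of $Q$ and $E$. For $\theta^X$ the same calculation gives $1-\gamma\chi$, and all other factors are unchanged. Consequently

$$\frac{p(Q,E)}{\theta(Q,E)}=\frac{1-\gamma\chi}{1+\gamma\chi}.\qquad(7)$$

Some sign owned by $Q$ occurs exactly once in $\chi$. If $Q\in R_C$, that sign is $z_Q$. Otherwise, since $\Gamma$ is connected, $Q$ has a neighbor in $C$. The edge between them lies in the family of some $Y\in R_C$ with $Y\ne Q$, and $z_{QY}$ occurs exactly once.

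For any fixed value $e_0$ of $E$, the ratio (7) is thus a nonconstant function of $Q$. So there is an event $F_0$, defined by $Q$, with

$$p(F_0|e_0)>\theta(F_0|e_0).$$

**Amplification** Replace each variable by an $N$-tuple of copies, and each table by its $N$-fold product. The product distributions $p^{\otimes N}$ and $\theta^{\otimes N}$ are strictly positive, reproduce these tables, and satisfy $\mathcal J$ as stochastic independence relations. Each of them is therefore an extension on its own.

Take $e=(e_0,\dots,e_0)$. Given $e$, the coordinates of $Q$ are independent and identically distributed under either distribution. Let $F$ be the event that the fraction of these coordinates in $F_0$ exceeds the midpoint of $p(F_0|e_0)$ and $\theta(F_0|e_0)$. By the law of large numbers, for large $N$,

$$\theta^{\otimes N}(F|e)\le\eta,\qquad p^{\otimes N}(F|e)\ge1-\eta.\qquad∎$$
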